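# The Distance to Any Linear Matrix Family from Polylogarithmically Many Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrix approximation asks for a member of a family $\mathcal F$ that is nearly closest to an unknown matrix $A$, given queries $x\to Ax$ and $x\to A^{\mathsf T}x$. We ask how many queries are needed to find out *how good* the best approximation is. For every linear family of dimension $d$, we estimate the optimal squared Frobenius error to within $\epsilon\|A\|_F^2$ using $O(\epsilon^{-1}\log^{4.5}(2d/\epsilon))$ queries and polynomial time. Finding the approximation takes $\Omega(\sqrt d)$ queries in the worst case, so the gap is exponential. The algorithm estimates any bounded quadratic form in the entries of $A$. We also prove two limitations. For general finite families, estimation needs $\Omega(\sqrt{\log|\mathcal F|})$ queries, essentially as many as learning. With scalar queries $x^{\mathsf T}Ay$, linear families need $\Omega(d^{1/6})$.

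## 1 Introduction

In operator learning, an expensive solver is replaced by a surrogate fitted to input-output pairs. Each pair costs a solver call, and those calls are wasted if the hypothesis class contains no good surrogate. It is therefore useful to evaluate a class before paying to learn from it.

### 1.1 From Approximation to Error Estimation

Amsel, Avi, Chen, Duman Keles, Hegde, Musco, Musco and Persson [Ams+25a] model the linear case as follows. An unknown $A\in\mathbb R^{n\times n}$ is accessed through adaptive *matvec queries* $x\to Ax$ and $x\to A^{\mathsf T}x$. The goal is a member of a known family $\mathcal F$ whose error competes with

$$\mathrm{OPT}=\min_{B\in\mathcal F}\|A-B\|_F .$$

We study the benchmark itself.

**Problem 1.** *Given $\mathcal F\subset\mathbb R^{n\times n}$, $\epsilon\in(0,1)$ and matvec access to $A$, output a number $\rho$ with*

$$|\rho-\mathrm{OPT}^2|\le\epsilon\|A\|_F^2 .$$

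Thus we want the fraction of the energy of $A$ that $\mathcal F$ cannot explain, to within $\epsilon$. Our focus is on *linear families*, that is, subspaces of $\mathbb R^{n\times n}$. Examples include fixed sparsity patterns, Toeplitz matrices, matrices commuting with a symmetry group, and spans of arbitrary dictionaries of operators.

### 1.2 Prior Work

For finite families, $\tilde O(\sqrt{\log|\mathcal F|})$ queries give a constant factor approximation, and this is nearly tight [Ams+25a, Ams+25b]. The updated version of [Ams+25b] reports an improvement to factor $1+\epsilon$. By a covering argument, linear families of dimension $d$ can be learned with $\tilde O(\sqrt d)$ queries, up to a small additive error [Ams+25b]. For a sparsity pattern, the complexity of learning is governed by its degeneracy [MR26], which can also be of order $\sqrt d$.

The error of a *given* approximation can be estimated with $O(1/\epsilon)$ queries [MMMW21, CHMP26], and sharp bounds are known for certifying given low-rank approximations [LQ26]. Exact membership in a few special linear families, such as symmetric or diagonal matrices, can be tested with $O(1)$ queries [SWYZ19, RWZ20]. For an arbitrary linear family, the only approach to Problem 1 that we know of in the literature is to learn first and then measure the residual.

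The closest question in statistics is due to Kong and Valiant [KV18]. They estimate the error of the best linear predictor on isotropic data with quadratically fewer samples than learning requires.

### 1.3 Beyond Special Linear Families

The symmetry test works because the projection of $A$ onto the family, $(A+A^{\mathsf T})/2$, can be applied to a vector with two queries. The projection onto a general subspace mixes all $n^2$ entries without regard to rows and columns, and offers no such shortcut. One might expect the cost of Problem 1 to grow polynomially with $d$ for a sufficiently unstructured subspace. We show that this never happens.

### 1.4 Our Contributions

**Theorem 1.** *For every linear family of dimension $d\ge1$ and every $\delta\in(0,1/2)$, Problem 1 can be solved with probability $1-\delta$ using*

$$O\!\left(\epsilon^{-1}\log^{4.5}(2d/\epsilon)\,\log(1/\delta)\right)$$

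*matvec queries. Given a basis of the family, the algorithm runs in polynomial time.*

The bound does not depend on $n$, and nothing is assumed about $A$. We obtain it from a more general statement.

**Theorem 2.** *Let $\mathcal M$ be a known self-adjoint linear map on $\mathbb R^{n\times n}$ of rank at most $d$, with $\|\mathcal MX\|_F\le\|X\|_F$ for all $X$. With the same number of queries, one can estimate $\langle A,\mathcal MA\rangle$ to within $\epsilon\|A\|_F^2$ with probability $1-\delta$.*

Since $d\le n^2$, every such quadratic form can be estimated to constant accuracy with $\operatorname{polylog}(n)$ queries.

Section 4 shows that the hypotheses matter. For finite families, Problem 1 needs $\Omega(\sqrt{\log|\mathcal F|})$ queries (Theorem 3). For linear families, it needs $\Omega(d^{1/6})$ queries of the form $x^{\mathsf T}Ay$ (Theorem 4). So the worst-case advantage of vector-valued queries, which is quadratic for learning [Ams+25a, Ams+25b], is exponential for estimation.

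**Remark 1.** The additive guarantee in Problem 1 is unavoidable: estimating OPT to within any fixed *factor* takes $\Omega(\sqrt d)$ queries. Learning still takes $\Omega(\sqrt d)$ queries when additive error is allowed, so the comparison with Theorem 1 is fair. The dependence on $\epsilon$ is optimal up to logarithms. Proposition 1 proves these three facts. We do not know whether the dependence on $d$ can be removed entirely.

## 2 Preliminaries

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, $\|X\|_2$ for the spectral norm, and $\operatorname{sym}X=(X+X^{\mathsf T})/2$. A linear map on matrices is a *contraction* if it does not increase the Frobenius norm. Projectors are orthogonal, $\log$ has base 2, and $\|\xi\|_{L^4}=(\mathbb E\xi^4)^{1/4}$. We work in exact arithmetic and count an eigendecomposition as a polynomial-time operation.

A *Gaussian symmetric matrix* is a sum $\sum_i\gamma_iX_i$ with fixed symmetric $X_i$ and independent $\gamma_i\sim\mathcal N(0,1)$.

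For the upper bounds we may assume that $A$ is symmetric and that $\mathcal M$ acts on symmetric matrices. Indeed, the map

$$\mathcal JX=\tfrac1{\sqrt2}\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}$$

is an isometry, so we can replace $(A,\mathcal M)$ by $(\mathcal JA,\mathcal J\mathcal M\mathcal J^*)$. This doubles the query count.

### 2.1 Gaussian Tools

**Claim 1.**

(a) *If $X$ is square and $\Omega$ has $N$ independent standard Gaussian columns, then the Girard–Hutchinson estimator $\frac1N\operatorname{tr}(\Omega^{\mathsf T}X\Omega)$ has mean $\operatorname{tr}X$ and variance at most $2\|X\|_F^2/N$.*

(b) *If $\xi$ is a sum of squares of affine functions of a Gaussian vector, then $\mathbb E\xi^2\le3(\mathbb E\xi)^2$ and $\mathbb E\xi^3\le15(\mathbb E\xi)^3$.*

(c) *If $Z$ is a Gaussian symmetric matrix and $p\ge1$ is an integer, then $\mathbb E\operatorname{tr}Z^{2p}\le(2p)^p\operatorname{tr}\big[(\mathbb EZ^2)^p\big]$.*

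Part (a) is standard. Part (b) follows from the case of one square and Minkowski's inequality. Part (c) is the noncommutative Khintchine inequality [LP91, Buc01].

As in Hutch++ [MMMW21], we first remove the largest singular values.

**Claim 2.** *Let $A$ be symmetric with $\|A\|_F\le1$. Using $O(N)$ queries, we can write $A=A_0+A_1$, where $A_0$ is known, $\langle A_0,A_1\rangle=0$, and $\|A_1\|_2^2\le1/N$ with probability $0.99$.*

*Proof.* Let $r=700^2N$. If $2r>n$, read all of $A$ and set $A_1=0$. Otherwise let $\Pi$ project onto the range of $A\Omega$, where $\Omega$ has $2r$ Gaussian columns. By [HMT11, Theorem 10.6],

$$\mathbb E\|(I-\Pi)A\|_2\le\Big(1+\sqrt{\tfrac r{r-1}}\Big)\sigma_{r+1}(A)+\tfrac{e\sqrt{2r}}r\|A\|_F\le\frac7{\sqrt r}.$$

Set $A_1=(I-\Pi)A(I-\Pi)$ and apply Markov's inequality. The matrix $A_0=A-A_1$ is determined by $A\Pi$, which costs at most $2r$ more queries. □

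### 2.2 Warm-Up: $O(d^{1/4})$ Queries

Suppose that $A$ is symmetric and already satisfies

$$\|A\|_F\le1,\qquad\|A\|_2^2\le1/N.\tag{1}$$

Draw a standard Gaussian $G\in\mathbb R^{n\times N}$ and form $Z=\frac1N\mathcal M(\operatorname{sym}(AGG^{\mathsf T}))$. This is an unbiased estimate of $\mathcal MA$. By Claim 1(a), $\langle X,Z\rangle$ has variance at most $2/N^2$ for every fixed symmetric $X$ with $\|X\|_F\le1$. Summing over an orthonormal basis of the range of $\mathcal M$ gives $\mathbb E\|Z\|_F^2\le1+2d/N^2$.

Now estimate $\operatorname{tr}(AZ)$ with $N$ fresh probes. The result is unbiased for $\langle A,\mathcal MA\rangle$, with variance at most

$$\frac2{N^2}+\frac2N\,\mathbb E\|AZ\|_F^2=O\Big(\frac1{N^2}+\frac d{N^4}\Big).$$

So $N=O(d^{1/4})$ gives constant accuracy, a quadratic saving like that of [KV18].

## 3 Main Result

The warm-up loses because $Z$ is built from $A$, so its large directions can line up with those of $A$. Consider $Z=ug^{\mathsf T}+gu^{\mathsf T}$, where $g$ is Gaussian in $m$ dimensions and $u=Ag$. The term $Aug^{\mathsf T}$ has squared norm about $m\|Au\|_2^2$, which can be large. However, $\operatorname{tr}(AZ)=2\operatorname{tr}(Agu^{\mathsf T})$, and $\|Agu^{\mathsf T}\|_F$ is typically $O(1)$. The variance becomes small if we use the right "half" of $Z$.

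We construct such a half for an arbitrary $\mathcal M$. We write $Z=VR+RV$, where $\|R\|_2$ is polylogarithmic and the mean of $V^2$ is known *before $Z$ is drawn*. The few directions in which this mean is large are set aside for a later round. They form a problem of half the width, in the following sense.

**Definition 1.** For a projector $P$, let $\mathcal R_P(X)=X-(I-P)X(I-P)$. This is an orthogonal projection on the space of symmetric matrices. A map $\mathcal M$ is *supported on $P$* if $\mathcal M=\mathcal M\mathcal R_P$, and we call $\operatorname{rank}P$ the *width*.

For any projector $P'$,

$$\langle A,\mathcal MA\rangle=\langle(I-P')A(I-P'),\mathcal MA\rangle+\langle A,\mathcal M^*\mathcal R_{P'}A\rangle.\tag{2}$$

The map $\mathcal M^*\mathcal R_{P'}$ is supported on $P'$. It therefore suffices to estimate the first term for some $P'$ of half the rank of $P$. This recursion resembles the peeling of rows and columns in [MR26], although our subspaces depend on the query responses.

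Algorithm 1 performs one round. In it, a *probe block* is an $n\times N$ matrix with independent $\mathcal N(0,P)$ columns, and

$$B=(2I-P)AP,\qquad Y(U,G)=\tfrac1N\mathcal M(\operatorname{sym}(UG^{\mathsf T})).$$

Note that $BP=B$ and $\operatorname{sym}B=\mathcal R_PA$. Under (1), a probe block $G$ satisfies

$$\mathbb E\,Y(BG,G)=\mathcal MA,\qquad\|B\|_F\le2,\qquad\|B\|_2^2\le4/N.\tag{3}$$

---

**Algorithm 1** Width Halving

**Input:** Oracle for a symmetric $A$ satisfying (1); a contraction $\mathcal M$, not necessarily self-adjoint, supported on a projector $P$ of rank $m\ge1$.

**Output:** A projector $P'$ of rank $\lfloor m/2\rfloor$ and an estimate $\hat q$ of the first term in (2).

1. Set $k=\lceil8\log(2m)\rceil$. Draw probe blocks $G_1,\dots,G_k$ and compute $U_t=BG_t$. ▷ $kN$ queries.
2. Define $W(G)=\sum_{t=1}^kY(U_t,G)^2$. Compute its mean $\overline W$ over a probe block $G$, with the $U_t$ held fixed.
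3. Let $P'$ project onto the top $\lfloor m/2\rfloor$ eigenvectors of $\overline W$. Write $C=(I-P')A(I-P')$.
4. Draw a new probe block $G$ and compute $Z=Y(BG,G)$. ▷ $N$ queries.
5. Set $V=\big(\frac1NI+\frac12W(G)+\frac12\overline W\big)^{1/2}$. Solve $VR+RV=Z$ for $R$.
6. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times N}$. Return $P'$ and $\hat q=\frac2N\operatorname{tr}(\Omega^{\mathsf T}CVR\,\Omega)$. ▷ $N$ queries.

---

Line 2 needs no queries: $\overline W=\sum_{i\le m}\sum_{j\le N}W(p_ie_j^{\mathsf T})$, where the $p_i$ form an orthonormal basis of the range of $P$. In Line 5, the solution is unique and symmetric because $V\succ0$.

### 3.1 A Few Copies of a Gaussian Matrix Control the Next

A classical observation of Flanders [Fla62] says that if $Z_1$ has maximal rank in a linear space of symmetric matrices, then $Z_1x=0$ forces $x^{\mathsf T}Zx=0$ for every $Z$ in the space. We need a quantitative version for random members of the space. It can also be viewed as an analogue of the row and column decomposition of [LP91], built from a few samples instead of the unknown covariance.

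**Lemma 1.** *Let $Z,Z_1,\dots,Z_k$ be i.i.d. Gaussian symmetric matrices and let $\lambda>0$. Put $\nu=\mathbb E\|Z\|_F^2/\lambda^2$ and $H=\lambda I+\lambda^{-1}\sum_tZ_t^2$. For every integer $p\ge2$,*

$$\mathbb E\|H^{-1/2}ZH^{-1/2}\|_2^4\le4p^2\nu^{2/p}\big(1+(5/6)^k\nu^2\big).$$

*Proof.* By scaling, take $\lambda=1$. Define

$$H_t=I+\sum_{s\le t}Z_s^2,\qquad K_t=\mathbb E_Z\big[(H_t^{-1/2}ZH_t^{-1/2})^2\big],\qquad f(x)=\max(x^2-1,0).$$

We will show that each sample reduces the potential $\operatorname{tr}f(K_t)$ by a constant factor:

$$\mathbb E\big[\operatorname{tr}f(K_{t+1})\mid Z_1,\dots,Z_t\big]\le\tfrac56\operatorname{tr}f(K_t).\tag{4}$$

Condition on $Z_1,\dots,Z_t$. Write $K=K_t$, $X=H_t^{-1/2}Z_{t+1}H_t^{-1/2}$ and $F=(I+X^2)^{-1}$. Then $X=\sum_i\gamma_iX_i$ is a Gaussian symmetric matrix with $\sum_iX_i^2=K$.

**Effect of one sample.** Since $H_t\succeq I$,

$$H_{t+1}=H_t^{1/2}(I+XH_tX)H_t^{1/2}\succeq H_t^{1/2}F^{-1}H_t^{1/2}.$$

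Hence $J=H_{t+1}^{-1/2}H_t^{1/2}$ satisfies $J^{\mathsf T}J\preceq F\preceq I$. With $\tilde Z=H_t^{-1/2}ZH_t^{-1/2}$, we get $K_{t+1}=J\,\mathbb E_Z[\tilde ZJ^{\mathsf T}J\tilde Z]\,J^{\mathsf T}\preceq JKJ^{\mathsf T}$.

The function $f$ is convex and $f(0)=0$, so $f(w^{\mathsf T}Kw)\le w^{\mathsf T}f(K)w$ whenever $\|w\|_2\le1$. Apply this with $w=J^{\mathsf T}v$, as $v$ runs over an orthonormal eigenbasis of $JKJ^{\mathsf T}$. Since $f$ is nondecreasing on $[0,\infty)$,

$$\operatorname{tr}f(K_{t+1})\le\operatorname{tr}f(JKJ^{\mathsf T})\le\operatorname{tr}(Jf(K)J^{\mathsf T})\le\operatorname{tr}(Ff(K)).\tag{5}$$

**A fourth moment bound.** Fix $\tau\ge1$, and let $Q$ project onto the eigenvectors of $K$ with eigenvalue greater than $\tau$. By Wick's formula,

$$\mathbb E\operatorname{tr}(QX^4)=\operatorname{tr}(QK^2)+\sum_i\operatorname{tr}(QX_iKX_i)+\sum_{i,j}\langle X_jX_iQ,X_iX_jQ\rangle.$$

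By Cauchy–Schwarz, the third term is at most $\sum_{i,j}\|X_jX_iQ\|_F^2$, which equals the second. Using $K\preceq\tau I+QK$ and then $Q\preceq I$, the second term is at most

$$\tau\operatorname{tr}(QK)+\sum_i\operatorname{tr}(X_iQKX_i)\le2\operatorname{tr}(QK^2).$$

Therefore $\mathbb E\operatorname{tr}(QX^4)\le5\operatorname{tr}(QK^2)$.

**Decay of the potential.** Let $(\kappa_a,v_a)$ be the eigenpairs of $K$. Put $\theta_a=\mathbb E\,v_a^{\mathsf T}(I-F)v_a$ and $\mu_a=\mathbb E\,v_a^{\mathsf T}X^4v_a$. Since $XFX=I-F$,

$$\kappa_a=\mathbb E\langle F^{1/2}Xv_a,F^{-1/2}Xv_a\rangle\le\sqrt{\theta_a(\kappa_a+\mu_a)}.$$

Multiply by $\kappa_a$, sum over $\kappa_a>\tau$, and use Cauchy–Schwarz and the fourth moment bound:

$$\sum_{\kappa_a>\tau}\kappa_a^2\le\Big(\sum_{\kappa_a>\tau}\theta_a\kappa_a^2\Big)^{1/2}\Big(6\sum_{\kappa_a>\tau}\kappa_a^2\Big)^{1/2}.$$

Thus $\sum_{\kappa_a>\tau}\theta_a\kappa_a^2\ge\frac16\sum_{\kappa_a>\tau}\kappa_a^2$ for every $\tau\ge1$. We have $f(\kappa)=\int_1^\infty2\tau^{-3}\kappa^2\,\mathbf 1[\kappa>\tau]\,d\tau$, so integrating gives $\sum_a\theta_af(\kappa_a)\ge\frac16\operatorname{tr}f(K)$. Together with (5), this proves (4).

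**Conclusion.** Since $\operatorname{tr}f(K_0)\le\nu^2$, we obtain $\mathbb E\operatorname{tr}f(K_k)\le(5/6)^k\nu^2$. Also $\operatorname{tr}K_k\le\nu$, because $H\succeq I$. By Jensen's inequality and Claim 1(c),

$$\mathbb E_Z\|H^{-1/2}ZH^{-1/2}\|_2^4\le4p^2(\operatorname{tr}K_k^p)^{2/p}\le4p^2\nu^{2/p}\max(1,\|K_k\|_2^2).$$

The maximum is at most $1+\operatorname{tr}f(K_k)$. Taking expectations finishes the proof. □

### 3.2 Analysis of One Round

In this subsection, $\ell=\log(2m)$, and the remaining notation is that of Algorithm 1. Let $\Delta=Z-\mathcal MA$, and split $R=R_0+R_1$, where

$$VR_0+R_0V=\mathcal MA,\qquad VR_1+R_1V=\Delta.$$

**Lemma 2.** $\mathbb E\|R_1\|_2^4=O(\ell^6)$.

*Proof.* The matrix $\Delta$ is quadratic in $G$, so we decouple it before applying Lemma 1. Let $\tilde G$ be another independent probe block, and let $\tilde{\mathbb E}$ denote expectation over $\tilde G$ alone. Then $G_\pm=(G\pm\tilde G)/\sqrt2$ are independent probe blocks. Bilinearity of $Y$ and (3) give

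$$\Delta=2\,\tilde{\mathbb E}\,Y(BG_+,G_-),\qquad\tilde{\mathbb E}\,W(G_-)=\tfrac12W(G)+\tfrac12\overline W.\tag{6}$$

Conditioned on $G_-$, the matrices $Y(BG_+,G_-),Y(U_1,G_-),\dots,Y(U_k,G_-)$ are i.i.d. Gaussian symmetric matrices. Their conditional mean squared Frobenius norm is at most

$$\frac{\|B\|_F^2\|G_-\|_F^2}{N^2}\le\frac{4m\zeta}N,\qquad\text{where }\zeta=\frac{\|G_-\|_F^2}{mN}.\tag{7}$$

Here $\mathbb E\zeta=1$, so $\mathbb E\zeta^3\le15$.

Fix $s\ge0$ and define

$$\lambda=\sqrt{s^2+1/N},\qquad H=\lambda I+\lambda^{-1}W(G_-),\qquad\beta=\|H^{-1/2}Y(BG_+,G_-)H^{-1/2}\|_2.$$

Apply Lemma 1 conditionally on $G_-$, with $\nu\le4m\zeta$ and $p=\lceil\ell\rceil+1$. Since $(4m)^{2/p}\le4$ and $(5/6)^km^2\le1$,

$$\mathbb E\beta^4\le16p^2\,\mathbb E\big[\zeta^{2/p}(1+16\zeta^2)\big]=O(\ell^2).$$

Let $V_s=(V^2+s^2I)^{1/2}$. By (6), $\tilde{\mathbb E}H=V_s^2/\lambda$. For each vector $x$, the quantity $x^{\mathsf T}Hx$ is a sum of squares of affine functions of $\tilde G$. So (6), Cauchy–Schwarz and Claim 1(b) give

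$$|x^{\mathsf T}\Delta x|\le2\,\tilde{\mathbb E}[\beta\,x^{\mathsf T}Hx]\le2\sqrt3\,(\tilde{\mathbb E}\beta^2)^{1/2}\,\frac{x^{\mathsf T}V_s^2x}\lambda.$$

This holds for all $x$. Hence $\phi(s)=\|V_s^{-1}\Delta V_s^{-1}\|_2$ satisfies

$$\|\phi(s)\|_{L^4}=O\Big(\sqrt\ell\big/\sqrt{s^2+1/N}\Big).\tag{8}$$

For large $s$ we use a cruder bound. Put $s_0=\sqrt{m/N}$. By (6), (7), Jensen's inequality and Claim 1(b), $\mathbb E\|\Delta\|_F^4=O(s_0^4)$. Since $V_s\succeq sI$,

$$\|\phi(s)\|_{L^4}=O(s_0/s^2).\tag{9}$$

For $a,b>0$ we have $\frac1{a+b}=\frac2\pi\int_0^\infty\frac{s^2\,ds}{(a^2+s^2)(b^2+s^2)}$. Applying this entrywise in an eigenbasis of $V$ gives

$$R_1=\frac2\pi\int_0^\infty s^2V_s^{-2}\Delta V_s^{-2}\,ds,\qquad\text{so}\qquad\|R_1\|_2\le\frac2\pi\int_0^\infty\phi(s)\,ds.$$

Use Minkowski's inequality, with (8) on $[0,s_0]$ and (9) beyond $s_0$. The $L^4$ norm of $\|R_1\|_2$ is then $O(\sqrt\ell\,\operatorname{arsinh}\sqrt m+1)=O(\ell^{3/2})$. □

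**Lemma 3.** *Algorithm 1 uses $O(N\ell)$ queries. Its error $\hat q-\langle C,\mathcal MA\rangle$ has mean zero and second moment $O(\ell^4/N^2)$.*

*Proof.* The query count is $(k+2)N$. We split the error into $\langle C,\Delta\rangle$ and $\hat q-\langle C,Z\rangle$.

Given the $U_t$, the matrix $C$ is fixed, and $\langle C,Z\rangle=\frac1N\operatorname{tr}(G^{\mathsf T}(\mathcal M^*C)BG)$. By (3) and Claim 1(a), $\langle C,\Delta\rangle$ has conditional mean zero and variance at most $8/N^2$.

Next, $2\operatorname{tr}(CVR)=\langle C,Z\rangle$, because $C$, $V$ and $R$ are symmetric. Given the $U_t$ and $G$, the second part of the error therefore has mean zero and variance at most $8\|CVR\|_F^2/N$. It remains to prove that $\mathbb E\|CVR\|_F^2=O(\ell^4/N)$.

In an eigenbasis of $V$, each entry of $VR_0$ is the corresponding entry of $\mathcal MA$ times a number in $(0,1)$. Hence

$$\|CVR_0\|_F^2\le\|C\|_2^2\,\|\mathcal MA\|_F^2\le1/N.$$

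For $R_1$, the choice of $P'$ gives

$$\|(I-P')\overline W(I-P')\|_2\le\frac{2\operatorname{tr}\overline W}m\le\frac2{N^2}\sum_t\|U_t\|_F^2,$$

where we used $\mathbb E_G\|U_tG^{\mathsf T}\|_F^2=m\|U_t\|_F^2$. The factor $m$ has cancelled, which is the purpose of setting $P'$ aside.

Given the $U_t$, the quantity $\|CV\|_F^2=\operatorname{tr}(CV^2C)$ is a sum of squares of affine functions of $G$. Its conditional mean is at most

$$\xi=\frac1N+\frac2{N^2}\sum_t\|U_t\|_F^2,\qquad\text{and}\qquad\mathbb E\xi\le\frac{1+8k}N.$$

Two applications of Claim 1(b) give $\mathbb E\|CV\|_F^4\le9(1+8k)^2/N^2$. By Lemma 2,

$$\mathbb E\|CVR_1\|_F^2\le(\mathbb E\|CV\|_F^4)^{1/2}(\mathbb E\|R_1\|_2^4)^{1/2}=O(\ell^4/N).\qquad\square$$

### 3.3 The Full Algorithm

*Proof of Theorem 2.* Set $N=\lceil c\,\epsilon^{-1}\log^{5/2}(2d/\epsilon)\rceil$ for a large constant $c$, and let $\Lambda=\log(2dN)$. Each stage below uses fresh randomness and is analyzed conditionally on the success of the earlier stages.

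**Normalization.** By Claim 1(a) and Chebyshev's inequality, 800 probes estimate $\|A\|_F^2=\operatorname{tr}A^2$ within a factor $1\pm\frac12$ with probability $0.99$. If the estimate is zero, return zero. Otherwise rescale so that $\frac13\le\|A\|_F^2\le1$. Use Claim 2 to write $A=A_0+A_1$, where $A_1$ satisfies (1).

**Reduction to width $dN$.** Let $E_1,E_2,\dots$ be an orthonormal basis of the range of $\mathcal M$, and let $\mathcal Q$ project onto this range. The matrix $\Gamma=\sum_aE_a^2$ has trace at most $d$. Let $P_0$ project onto its eigenvectors with eigenvalue greater than $1/N$, so that $\operatorname{rank}P_0\le dN$. Put $C_0=(I-P_0)A_1(I-P_0)$. Using $N$ queries, compute

$$\hat C=\sum_a\tfrac1N\operatorname{tr}(\Omega^{\mathsf T}C_0E_a\Omega)\,E_a.$$

Claim 1(a) gives $\mathbb E\|\hat C-\mathcal QC_0\|_F^2\le\frac2N\operatorname{tr}(C_0\Gamma C_0)\le2/N^2$. With probability $0.99$, then, $\|\hat C-\mathcal QC_0\|_F\le15/N$.

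The matrix $T=A_0+\hat C$ is known and has Frobenius norm $O(1)$. Since $\mathcal M=\mathcal Q\mathcal M\mathcal Q$ and $A=A_0+C_0+\mathcal R_{P_0}A_1$,

$$\langle A,\mathcal MA\rangle=\langle T,\mathcal MT\rangle+2\langle A_1,\mathcal R_{P_0}\mathcal MT\rangle+\langle A_1,\mathcal M_0A_1\rangle+O(1/N),\tag{10}$$

where $\mathcal M_0=\mathcal R_{P_0}\mathcal M\mathcal R_{P_0}$. The first term is known. By Claim 1(a) and (1), $N$ probes estimate the second with variance $O(1/N^2)$.

**Halving.** For $j=0,1,\dots$, while $P_j\ne0$, run Algorithm 1 on $(A_1,\mathcal M_j,P_j)$. Call its output $(P_{j+1},\hat q_j)$, and set $\mathcal M_{j+1}=\mathcal M_j^*\mathcal R_{P_{j+1}}$. This is a contraction supported on $P_{j+1}$. After at most $\Lambda$ rounds the projector is zero, and so is the map. We use $\sum_j\hat q_j$ as our estimate of the third term in (10).

**Correctness.** By (2), the quantities estimated in the rounds add up to exactly $\langle A_1,\mathcal M_0A_1\rangle$. By Lemma 3, the error in each round has mean zero and second moment $O(\Lambda^4/N^2)$, conditionally on all earlier rounds. The total error therefore has second moment $O(\Lambda^5/N^2)$.

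By Chebyshev's inequality and a union bound, our estimate of (10) has error $O(\Lambda^{5/2}/N)$ with probability $0.9$. For large $c$, this is at most $\epsilon/3\le\epsilon\|A\|_F^2$. The median of $O(\log(1/\delta))$ independent runs succeeds with probability $1-\delta$.

**Query complexity.** One run has at most $\Lambda$ rounds of $O(N\Lambda)$ queries, and makes $O(N)$ other queries. The total is $O(N\Lambda^2)=O(\epsilon^{-1}\log^{4.5}(2d/\epsilon))$. All other steps are linear algebra on explicit objects of polynomial size. □

*Proof of Theorem 1.* Let $\mathcal M$ be the orthogonal projection onto $\mathcal F$. Then

$$\mathrm{OPT}^2=\|A_0\|_F^2+\operatorname{tr}A_1^2-\langle A,\mathcal MA\rangle.$$

The first term is known. By Claim 1(a) and (1), $N$ probes estimate the second with variance at most $2/N^2$. Theorem 2 handles the third. □

## 4 Lower Bounds

All bounds in this section allow adaptive queries with arbitrary real entries, and apply to algorithms that succeed with probability $2/3$.

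A matvec query consists of $n$ linear measurements of $A$, and a query $x^{\mathsf T}Ay$ consists of one. Fix the coins of an algorithm that makes at most $r$ measurements. Discard redundant measurements, orthonormalize the rest, and pad at the end. The algorithm then observes $y_i=\langle M_i,A\rangle$ for $i\le r$, where the $M_i$ are orthonormal and $M_i$ depends only on $y_1,\dots,y_{i-1}$. Write $S_yX=(\langle M_i,X\rangle)_{i\le r}$.

**Claim 3.** *If $A\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, then the density of the transcript at $y$ equals the density of $\mathcal N(S_y\mu,S_y\Sigma S_y^*)$ at $y$.*

*Proof.* Given $y_1,\dots,y_{i-1}$, the matrices $M_1,\dots,M_i$ are fixed. By induction, the conditional law of $A$ is the prior conditioned on $i-1$ fixed linear equations. So $y_i$ has the same conditional density as if these measurements had been chosen in advance. Multiply over $i$. □

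### 4.1 Finite Families

We use a random family, following the idea that random properties are hard to test [GGR98].

**Theorem 3.** *For all large $n$, there is a family $\mathcal F\subset\mathbb R^{n\times n}$ with $\log|\mathcal F|=\Theta(n^2)$ for which Problem 1 with $\epsilon=1/4$ requires $\Omega(\sqrt{\log|\mathcal F|})$ matvec queries.*

*Proof.* Let $D=n^2$, $M=\lceil e^{D/100}\rceil$, $r=\lfloor D/1000\rfloor$, $\eta=1/4$ and $\alpha=\sqrt{1-\eta^2}$. Draw standard Gaussian matrices $B_1,\dots,B_M$. For $y\in\mathbb R^r$ and a linear map $S:\mathbb R^{n\times n}\to\mathbb R^r$ with $SS^*=I$, define

$$\varphi_{S,y}(B)=\exp\big(-\|y-\alpha SB\|_2^2/(2\eta^2)\big)\in[0,1].$$

Its mean over a standard Gaussian $B$ is $\eta^re^{-\|y\|_2^2/2}$.

The superlevel sets of these functions are defined by quadratic inequalities in $D$ variables, so they have VC dimension $O(D^2)$. For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies from probabilities is $O(\sqrt{v/M})$ [Ver18, Theorem 8.3.23]. Integrating over levels and applying Markov's inequality, with probability at least $1/2$,

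$$\sup_{S,y}\Big|\frac1M\sum_i\varphi_{S,y}(B_i)-\eta^re^{-\|y\|_2^2/2}\Big|=O(De^{-D/200}).\tag{11}$$

Also $\Pr[\|B_i\|_F^2>2D]\le e^{-D/8}$. So we can fix matrices satisfying both (11) and $\max_i\|B_i\|_F^2\le2D$. Let $\mathcal F=\{\alpha B_1,\dots,\alpha B_M\}$, and let $G$ be a fresh standard Gaussian matrix.

**Case 1: $A=\alpha B_i+\eta G$, with $i$ uniform.** With probability $1-o(1)$, we have $\mathrm{OPT}^2\le0.07D$ and $\|A\|_F^2\le2D$. A correct answer is then at most $0.57D$.

**Case 2: $A=G$.** With probability $1-o(1)$,

$$\mathrm{OPT}^2\ge\|G\|_F^2-\max_i\frac{\langle G,B_i\rangle^2}{\|B_i\|_F^2}\ge\|G\|_F^2-3\ln M,$$

and $\|G\|_F^2=(1+o(1))D$. A correct answer is then at least $0.7D$.

A successful algorithm thus distinguishes the cases with advantage $1/3-o(1)$. Suppose that it makes at most $n/1000$ queries, hence at most $r$ measurements. By Claim 3, the likelihood ratio of Case 1 to Case 2 at transcript $y$ is

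$$\frac{M^{-1}\sum_i\varphi_{S_y,y}(B_i)}{\eta^re^{-\|y\|_2^2/2}}.$$

In Case 2, $\|y\|_2^2\le2r$ with probability $1-o(1)$. For such $y$, the denominator is at least $(4e)^{-r}\ge e^{-0.0024D}$, so the ratio is $1-o(1)$ by (11). The transcripts are therefore at total variation distance $o(1)$, a contradiction. □

### 4.2 Scalar Queries

**Theorem 4.** *For all large even $n$, there is a linear family of dimension $d=n^2/2$ for which Problem 1 with $\epsilon=1/4$ requires $\Omega(d^{1/6})$ queries of the form $x^{\mathsf T}Ay$.*

*Proof.* Let $r=\lfloor c_0n^{1/3}\rfloor$ for a small constant $c_0$. Let $\mathcal F$ be a uniformly random subspace of dimension $n^2/2$, and let $\mathcal H$ be the reflection that is $+1$ on $\mathcal F$ and $-1$ on $\mathcal F^\perp$. Let $\kappa$ be the supremum of $|\langle X,\mathcal HY\rangle|$ over matrices $X,Y$ of rank at most $r$ and Frobenius norm one.

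For fixed $X$ and $Y$, concentration on the sphere and polarization give $\Pr[|\langle X,\mathcal HY\rangle|>t]\le4e^{-\Omega(n^2t^2)}$. These matrices have a $\frac18$-net of size at most $72^{(2n+1)r}$ [CP11, Lemma 3.1]. The difference between such a matrix and its net point is a sum of two matrices of rank at most $r$, each of norm at most $\frac18$. So $\kappa$ is at most the maximum over net pairs plus $\kappa/2$. By a union bound, we can fix $\mathcal F$ with $\kappa=O(\sqrt{r/n})$.

Draw $A\sim\mathcal N(0,I\pm\frac34\mathcal H)$. With probability $1-o(1)$, we have $\|A\|_F^2=(1+o(1))n^2$, while $\mathrm{OPT}^2/n^2$ is $\frac18+o(1)$ or $\frac78+o(1)$ according to the sign. A correct answer thus reveals the sign.

With $r$ scalar queries, padded by further scalar queries, every matrix in the span of the $M_i$ has rank at most $r$. Hence $\|S_y\mathcal HS_y^*\|_2\le\kappa$. By Claim 3, for either sign, the log-likelihood ratio against $A\sim\mathcal N(0,I)$ has absolute value $O(\kappa(r+\|y\|_2^2))$.

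Under $\mathcal N(0,I)$, we have $\|y\|_2^2\le2r$ with probability $1-o(1)$, and then this bound is $O(c_0^{3/2})$. For small $c_0$, both transcript laws are within total variation distance $0.1$ of the same law. They cannot be distinguished with advantage $1/3-o(1)$. □

### 4.3 The Form of the Guarantee

**Proposition 1.** *In the worst case over linear families of dimension at most $d$:*

(a) *finding $B\in\mathcal F$ with $\|A-B\|_F^2\le\mathrm{OPT}^2+\frac14\|A\|_F^2$ takes $\Omega(\sqrt d)$ matvec queries;*

(b) *estimating $\mathrm{OPT}$ to within any fixed factor takes $\Omega(\sqrt d)$ matvec queries;*

(c) *Problem 1 takes $\Omega(1/\epsilon)$ matvec queries for $\epsilon\le1/10$.*

*Proof.* (a) This is the dense-block example of [Ams+25a], with Gaussian entries. Let $n=\lfloor\sqrt d\rfloor$, let $\mathcal F=\mathbb R^{n\times n}$, and let $A$ be standard Gaussian. After $n/2$ queries, $A$ is still standard Gaussian on an affine space of dimension at least $n^2/2$. With probability $1-o(1)$, any output has squared error at least $(\frac12-o(1))\|A\|_F^2$.

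(b) With the same $n$, let $\mathcal F$ be the traceless matrices and let $u=I/\sqrt n$. Then $\mathrm{OPT}=|\langle A,u\rangle|$. Compare a standard Gaussian $A$ with one whose component along $u$ has been multiplied by $\theta>0$. For small enough $\theta$, a fixed-factor estimate distinguishes the two with advantage at least $1/4$.

Suppose that the algorithm makes $q\le n/10$ queries, and let $\Pi$ project onto their span. Every measurement matrix is orthogonal to $I-\Pi$, and we choose the padding to be so as well. Thus $w=S_yu$ has $\|w\|_2^2\le q/n$. By Claim 3, the likelihood ratio of the second distribution to the first is at least $\exp(-\langle y,w\rangle^2)$.

Each $w_i$ depends only on $y_1,\dots,y_{i-1}$. Taking expectations under the first distribution, the total variation distance is at most $\mathbb E\langle y,w\rangle^2=\mathbb E\|w\|_2^2\le1/10$, a contradiction.

(c) This is the familiar barrier for Frobenius norm estimation. Take $\mathcal F=\{0\}$ and $n=\lceil c_1/\epsilon\rceil$, with $c_1$ a large constant. A solution to Problem 1 distinguishes Gaussian matrices with entry variances $1$ and $1+3\epsilon$, since their squared norms have relative fluctuations $O(1/n)$. By Claim 3, the transcripts of $q$ queries have Kullback–Leibler divergence $O(qn\epsilon^2)$. Pinsker's inequality gives $q=\Omega(1/\epsilon)$. □
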